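# Optimal Private Projection-Preserving Summaries over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the accuracy and the space of differentially private projection-preserving summaries in the sliding window model. Our algorithm reads an arbitrary stream of rows in $\mathbb R^d$ and publishes a summary after every row. For all rank-$k$ projections at once, the summary reports a cost between $1-\eta$ times the cost of all but $\widetilde O(k\sqrt d/\epsilon)$ rows of the window and the cost of the whole window. The additive error can be made inverse polynomial, and the space is $\widetilde O(dk/\eta)$. We prove matching lower bounds on the number of dropped rows and on the space.

As consequences, we obtain relative-error private algorithms for principal component analysis under any constraint, for spectral approximation, and for regression. For rows of bounded norm, this confirms the first space conjecture of Upadhyay and Upadhyay up to logarithmic factors and refutes the second.

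## 1 Introduction

Much of data analysis amounts to choosing a low-dimensional subspace that explains the rows of a matrix $A$. The quality of a subspace with orthogonal projection $P$ is its cost $\|A(I-P)\|_F^2$. Principal component analysis (PCA) minimizes this cost over all rank-$k$ projections, while sparse and non-negative PCA minimize it over smaller families. In practice the rows are often sensitive, they arrive over time, and only the latest $W$ of them matter.

Upadhyay and Upadhyay [UU20] began the study of this setting. They proposed the *private projection-preserving summary*, a single private sketch from which every rank-$k$ cost can be read. They state an algorithm that releases one such summary at the end of the stream, in space $O(dk^2\eta^{-3}\log W)$. They also conjecture that private spectral approximation needs space $\Theta(d^2\eta^{-1}\log W)$, and that private PCA needs space $\Omega(dk\eta^{-2}\log W)$.

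Their guarantee, like other worst-case guarantees for private PCA [HR12, DTTZ14, Upa18], has an additive error fixed by the sensitivity of a row. This is weakest when PCA is most useful. Suppose that unit rows lie within distance $\gamma$ of a $k$-dimensional subspace. The optimal cost is then at most $W\gamma^2$. Even the best worst-case additive error, about $k\sqrt d/\epsilon$, exceeds this until $W\approx k\sqrt d/(\epsilon\gamma^2)$.

A purely relative guarantee is impossible, because it would expose the direction of a lone nonzero row. We show that it becomes possible once a few rows may be ignored. Our contributions are as follows.

1. We give an efficient private algorithm that, at every time, publishes a matrix $B$ and a number $\kappa$ such that
$$(1-\eta)\|A_S(I-P)\|_F^2\;\le\;\|B(I-P)\|_F^2+\kappa\;\le\;\|A_W(I-P)\|_F^2+\zeta \tag{1}$$
for all rank-$k$ projections $P$. Here $A_W$ is the window, and $A_S$ is the window with $\widetilde O(k\sqrt d/\epsilon)$ rows removed. The parameter $\zeta$ enters the bounds only through $\log(1/\zeta)$. No eigengap, incoherence or distribution is assumed. To our knowledge, this guarantee is new even for a static matrix (Theorems 1 and 2).

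2. The algorithm uses space $\widetilde O(dk/\eta)$. The non-private sliding window algorithm of Braverman et al. [BDM+20] uses $\widetilde O(dk/\eta^2)$.

3. We derive private algorithms for constrained PCA, spectral approximation, directional variance and regression, and we address both conjectures (Section 5).

4. We show that $\Omega(k\sqrt d/\epsilon)$ dropped rows and $\Omega(dk\eta^{-1}\log W)$ bits are necessary for (1) (Appendix C).

| | Setting | Price of privacy | Space |
|---|---|---|---|
| [DTTZ14] | static | additive $k\sqrt d/\epsilon$ | $d^2$ |
| [UU20], as stated | window, one release | additive $kd/\epsilon^2$ | $dk^2/\eta^3$ |
| [BDM+20] | window | not private | $dk/\eta^2$ |
| **Theorem 2** | window, continual release | $k\sqrt d/\epsilon$ dropped rows | $dk/\eta$ |
| **Theorems 3 and 4** | lower bounds | $k\sqrt d/\epsilon$ dropped rows | $dk/\eta$ |

*Table 1. Rank-$k$ summaries for rows of norm at most one, ignoring logarithms. Errors refer to the squared Frobenius norm, so the additive term of [UU20] has been squared. A dropped row costs at most one, so Theorem 2 also gives additive error $\widetilde O(k\sqrt d/\epsilon)$.*

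### 1.1 Differential privacy under the sliding window model

The input is a fixed, possibly infinite, stream $a_1,a_2,\ldots\in\mathbb R^d$ with $\|a_t\|\le1$. We write rows as column vectors. A norm bound $R$ is handled by rescaling, which only replaces $\zeta$ by $\zeta/R^2$ inside logarithms. At time $T$ the window consists of the last $\min\{T,W\}$ rows.

**Definition 1.** Two random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\Pr[X\in\mathsf E]\le e^\epsilon\Pr[X'\in\mathsf E]+\delta$ for all events $\mathsf E$, and symmetrically. An algorithm is *$(\epsilon,\delta)$-differentially private* if its entire output sequences are $(\epsilon,\delta)$-close on any two streams that differ in one row.

Expired rows therefore remain protected. We allow the differing row to change arbitrarily within the norm bound, as in [DTTZ14]. In [UU20] the change has norm at most one, while the rows themselves may be longer. All our comparisons are for rows of norm at most one.

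### 1.2 Our techniques

To avoid additive error, the noise must have the shape of the data. We maintain a public ellipsoid $\{a:a^\top K^{-1}a\le1\}$. A row inside it is *kept*, and is protected by noise shaped like $K$. A row outside it is *dropped*. Private preconditioning of this kind is due to Kamath et al. [KLSU19], who shrink an ellipsoid over many passes. We have one pass and little space, and we must control the dropped rows for every input.

We start from a tiny ball and let the dropped rows inflate it. Up to a constant factor, $K$ is $\lambda I+O/\Gamma$. Here $O$ is the covariance of the dropped rows after they are pulled back to the boundary, and $\Gamma=\widetilde\Theta(\sqrt d/\epsilon)$. We track $O$ with the binary tree mechanism [DNPR10, CSS11], using noise shaped by the current $K$. This has two effects.

- Each dropped row raises $\log\det K$ by $\Theta(1/\Gamma)$. This is the potential used in online row sampling [CMP16]. After $\widetilde O(k\Gamma)$ dropped rows, $k$ directions cannot explain the growth, so the dropped rows have cost $\widetilde\Omega(k\Gamma\lambda)$ under *every* rank-$k$ projection. We then double $\lambda$ and restart.
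- Under every projection, the error caused by the noise is smaller than the cost of the dropped rows. It therefore fits between the two sides of (1).

To save space we store Nyström sketches [TYUC17] instead of covariance matrices. Each sketch uses its own random matrix, which has no influence on anything until that sketch is released. This keeps it independent of the ellipsoid.

Finally, we summarize every dyadic interval of the stream and compress the summaries by merge-and-reduce [BS80, BDM+20]. The compression adapts the snapshot idea of Yin et al. [YWL+24] to relative error.

## 2 Notation and Preliminaries

**Linear algebra.** All projections are orthogonal. Fix $1\le k<d$. The letter $P$ denotes a projection of rank $k$. For a symmetric matrix $X$, we write $X_+$ for its positive part and $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ for its eigenvalues. For any projection $\Pi$, put $\mathrm{cost}_\Pi(X)=\mathrm{Tr}((I-\Pi)X)$. For $X\succeq0$ and $\mu>0$, put
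$$\tau(X)=\min_P\mathrm{cost}_P(X),\qquad d_\mu(X)=\mathrm{Tr}\big(X(X+\mu I)^{-1}\big).$$
Both are monotone in $X$. Comparing eigenvalues one at a time gives $d_{\mu'}(X)\le(\mu/\mu')d_\mu(X)$ for $\mu'\le\mu$, and
$$d_\mu(X)\le k+\frac{\tau(X)}\mu,\qquad d_\mu(X)\le\log\det\Big(I+\frac X\mu\Big)\le k\log\Big(1+\frac{\|X\|}\mu\Big)+\frac{\tau(X)}\mu.\tag{2}$$

For a set $S$ of rows let $\Sigma_S=A_S^\top A_S$, so that $\mathrm{cost}_P(\Sigma_S)=\|A_S(I-P)\|_F^2$. We write $\Sigma_W$ for the window.

**Definition 2.** A *summary* is a pair $(X,\kappa)$, where $\kappa\in\mathbb R$ and $X=B^\top B$ is stored through $B$. We identify it with the function $P\mapsto\mathrm{cost}_P(X)+\kappa$. An inequality between summaries is meant for all $P$.

**Lemma 1.** If $X\succeq0$ and $-(X+\mu I)\preceq\Delta\preceq X+\mu I$, then for every projection $\Pi$,
$$|\mathrm{cost}_P(\Delta)-\mathrm{cost}_\Pi(\Delta)|\le\mathrm{cost}_P(X)+\mathrm{cost}_\Pi(X)+\mu(k+\operatorname{rank}\Pi).$$

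**Parameters.** Let $\epsilon,\delta,\beta,\eta,\zeta\in(0,1)$, where $\beta$ is the failure probability. For sufficiently large absolute constants $C_0,C_1$, set
$$L=\Big\lceil C_0\log\frac{2dW}{\epsilon\delta\beta\zeta}\Big\rceil,\qquad h=\lfloor\log_2W\rfloor+1,\qquad s=64kL,\qquad m=\lceil C_1hs/\eta\rceil,$$
$$\epsilon_0=\frac{\epsilon}{h(h+2)},\qquad\sigma=\frac{60\sqrt L}{\epsilon_0},\qquad\xi=4\sigma\sqrt{dL},\qquad\Gamma=10^6h\xi.$$
The notation $\widetilde O$ hides powers of $L$. An event is *likely* if it fails with probability $O(e^{-L})$. A *dyadic interval of level $j$* has the form $((i-1)2^j,i2^j]$, with $0\le j<h$. Our algorithms use exact arithmetic, and a word holds one real number.

**Sketches.** A *sketching matrix* $\Omega$ is a $d\times m$ matrix of independent $\mathcal N(0,1/m)$ entries if $m<d$. If $m\ge d$, it is $I_d$.

**Lemma 2.** There is an absolute constant $c>0$ such that, if $L\le cm$, each of the following is likely for fixed $x$, $H\succeq0$ and $U$.

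1. $\|\Omega^\top x\|^2\le2\|x\|^2$.
2. If $d_\mu(H)\le cm$, then $\min_y\{\|H^{1/2}(z-\Omega y)\|^2+\mu\|y\|^2\}\le2\mu\|z\|^2$ for all $z$.
3. Let $U$ have $q\le cm$ orthonormal columns, $\Pi=UU^\top$, and $Q=I-U(\Omega^\top U)^\dagger\Omega^\top$. Then
$$\|(I-\Pi)x\|^2\le\|Qx\|^2\le\big(1+12(q+L)/m\big)\|(I-\Pi)x\|^2.$$

Lemmas 1 and 2 are proved in Appendix B.

**Privacy.** We use post-processing, adaptive composition (the parameters add), group privacy and the Gaussian mechanism [DR14]. The last of these implies that adding $\mathcal N(0,\sigma^2I)$ to two vectors at distance at most $30$ makes them $(\epsilon_0,e^{-L})$-close.

## 3 Private online preconditioning

This section summarizes one block of at most $W$ rows in one pass. We begin with the subroutine that releases a covariance matrix with shaped noise.

> **Algorithm 1: Release.**
>
> The input is a stream of vectors $b_t$, followed by a matrix $K=\lambda I+F$ with $F\succeq0$. Let $E=\sum_tb_tb_t^\top$, and let $n$ be the number of nonzero $b_t$.
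>
> 1. Draw a fresh sketching matrix $\Omega$. While the vectors arrive, maintain $E\Omega$ and $n$.
> 2. On receiving $K$, put $\widetilde K=\lambda I+\Omega^\top F\Omega$. Draw $N_1,N_2,g$ with independent standard Gaussian entries, and release $\Omega$ together with
> $$Y=E\Omega+\sigma K^{1/2}N_1\widetilde K^{1/2},\qquad Z=\Omega^\top E\Omega+\tfrac\sigma2\widetilde K^{1/2}(N_2+N_2^\top)\widetilde K^{1/2},\qquad\hat n=n+\sigma g.$$
> 3. Return $\hat n$ and $\widehat E=Y(Z+2\xi\widetilde K)^{-1}Y^\top$.

**Lemma 3.** Fix $K$ and the input vectors.

1. Suppose that one vector is replaced by another, and that both satisfy $b^\top K^{-1}b\le6$. Then the two releases are $(\epsilon_0,O(e^{-L}))$-close.
2. Let $\mu\ge4\xi\lambda$ and $d_\mu(E)+\operatorname{rank}F\le cm$. Then it is likely that $|\hat n-n|\le\xi$, that $Z+2\xi\widetilde K\succ0$, and that
$$E-9\xi F-3\mu I\preceq\widehat E\preceq E+\xi K.$$

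*Proof.* For part 1, let $b$ be either vector and put $z=K^{-1}b$. Let $M=(\sqrt\lambda I,\ \Omega^\top F^{1/2})$. Then $MM^\top=\widetilde K$, and $M$ maps $(\sqrt\lambda\,\Omega^\top z,\ F^{1/2}z)$ to $\Omega^\top b$. By Lemma 2(1), it is likely that
$$\|\widetilde K^{-1/2}\Omega^\top b\|^2\le\lambda\|\Omega^\top z\|^2+z^\top Fz\le2b^\top K^{-1}b\le12.$$
For such $\Omega$, the replacement moves the mean of $(K^{-1/2}Y\widetilde K^{-1/2},\ \widetilde K^{-1/2}Z\widetilde K^{-1/2},\ \hat n)$ by at most $\sqrt{4(72+144)+1}<30$. Symmetrizing the second component is post-processing, so the Gaussian mechanism applies.

For part 2, it is likely that $\sigma\|N_1\|$, $\sigma\|N_2\|$ and $\sigma|g|$ are at most $\xi$. Then $Z+2\xi\widetilde K\succeq\xi\widetilde K\succ0$, and
$$x^\top\widehat Ex=\max_y\big\{2x^\top Yy-y^\top(Z+2\xi\widetilde K)y\big\}.$$
The expression in braces differs from
$$x^\top Ex-\|E^{1/2}(x-\Omega y)\|^2-2\xi y^\top\widetilde Ky$$
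by at most $\xi x^\top Kx+2\xi y^\top\widetilde Ky$. This gives the upper bound on $\widehat E$. It also gives
$$x^\top(E-\widehat E)x\le\xi x^\top Kx+\min_y\big\{\|E^{1/2}(x-\Omega y)\|^2+4\xi y^\top\widetilde Ky\big\}.$$
Now $y^\top\widetilde Ky\le\lambda\|y\|^2+2x^\top Fx+2\|F^{1/2}(x-\Omega y)\|^2$. The matrix $H=E+8\xi F$ has $d_\mu(H)\le d_\mu(E)+\operatorname{rank}F$ by interlacing. By Lemma 2(2), the minimum is therefore likely at most $8\xi x^\top Fx+2\mu\|x\|^2$ for all $x$. The lower bound follows. ∎

> **Algorithm 2: Block-Summary.**
>
> The block is processed in phases $j=0,1,\ldots$, and phase $j$ uses $\lambda=2^je^{-L}$. Within a phase, number the rows $t=1,2,\ldots$, put $F_1=0$, and write $K_t=\lambda I+F_t$. On row $t$, do the following.
>
> 1. Compute $\ell_t=a_t^\top K_t^{-1}a_t$. If $\ell_t\le1$, *keep* the row and put $b_t=0$. Otherwise *drop* it and put $b_t=a_t/\sqrt{\ell_t}$.
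> 2. Each dyadic interval of the phase runs its own copy of Release on its vectors $b_{t'}$. Finish the copies whose intervals end at $t$, using $K_t$. Add the outputs over the binary decomposition of $[1,t]$ to obtain $\hat n_t$ and $\widehat O_t$.
> 3. If $\hat n_t<s\Gamma$ and the block is not over, set $F_{t+1}=(\widehat O_t/\Gamma-\lambda I)_+$ and go to the next row.
> 4. Otherwise close the phase. Let $F=F_t$, and let $E$ be the covariance of the rows kept in this phase.
>    - One more copy of Release has read these rows, with dropped rows replaced by zero. Finish it using $K_t$ to obtain $\widehat E$.
>    - Let $\Pi=UU^\top$ project onto the span of the range of $F$ and $k$ top eigenvectors of $\widehat E$.
>    - Using another fresh sketching matrix $\Omega'$ and $g\sim\mathcal N(0,1)$, put $Q=I-U(\Omega'^\top U)^\dagger\Omega'^\top$ and release $w=\mathrm{Tr}(QEQ^\top)+\sigma\lambda g$.
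>    - Put $X=(\widehat E-\xi\lambda I)_+$ and $\kappa=w-\mathrm{cost}_\Pi(\widehat E)+\mathrm{Tr}(\widehat E-X)$. The summary of the phase is
> $$f_j=(1-\eta/4)\,\big(X+320\xi F,\ \kappa+320\xi s\lambda\big).$$
>
> At the end of the block, return $f=\sum_jf_j$.

The number $\mathrm{Tr}(QEQ^\top)$ can be computed from $\mathrm{Tr}\,E$ and $E\Omega'$. The algorithm draws $\Omega'$ at the start of the phase and maintains these two quantities.

The algorithm *aborts*, returning $(0,e^{-L})$, in any of the following cases:

- some $F_t$ has rank above $11s$;
- $\lambda$ reaches $2$;
- a matrix inverted in Release is not positive definite;
- $f$ has constant term below $e^{-L}$, or takes a value above $e^L$.

**Theorem 1 (Private summary of a block).** Let $J$ be a block of at most $W$ rows.

1. With probability $1-O(We^{-L})$, Block-Summary drops at most $4Ls\Gamma$ rows, and the set $S$ of kept rows satisfies, for all $P$,
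$$(1-\eta/2)\,\mathrm{cost}_P(\Sigma_S)\le f(P)\le\mathrm{cost}_P(\Sigma_J)+\zeta/W.$$
2. It is $(\epsilon/h,\,O(We^{-L}))$-differentially private.
3. It uses $O(dmL)$ words.

We first show that the public ellipsoid follows the dropped rows (Lemma 4). We then prove accuracy (Lemma 5), privacy (Lemma 6) and the space bound (Lemma 7).

The randomness of a release, including its sketching matrix, affects nothing before that release. We may thus condition on all earlier releases and apply Lemmas 2 and 3 to fixed inputs. We do so $O(W)$ times, and call the run *good* if all the resulting likely events occur.

Within a phase, let $n_t$ count the dropped rows up to row $t$, and put
$$O_t=\sum_{t'\le t}b_{t'}b_{t'}^\top,\qquad\overline K_t=\lambda I+O_{t-1}/\Gamma.$$

**Lemma 4 (Tracking).** In a good run, every row $t$ of every phase satisfies
$$\tfrac14\overline K_t\preceq K_t\preceq\tfrac32\overline K_t,\qquad\operatorname{rank}F_t\le11s,\qquad n_t\le2s\Gamma.\tag{3}$$
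If a phase closes with $\hat n_t\ge s\Gamma$, then $\tau(O_t)\ge s\Gamma\lambda/32$. Moreover $\lambda<2$ throughout, so there are at most $2L$ phases.

*Proof.* We prove (3) by induction on $t$, together with $|\hat n_t-n_t|\le h\xi$. The first two claims of (3) hold at $t=1$. Suppose that they hold up to row $t$. The phase did not close before row $t$, so $n_t\le s\Gamma+h\xi+1\le2s\Gamma$.

A dropped row $t'\le t$ has $b_{t'}^\top K_{t'}^{-1}b_{t'}=1$, and hence $b_{t'}^\top\overline K_{t'}^{-1}b_{t'}\in[\frac14,\frac32]$. The matrix determinant lemma gives
$$\frac{n_t}{8\Gamma}\le\log\det(\overline K_{t+1}/\lambda)\le\frac{3n_t}{2\Gamma}\le3s.\tag{4}$$

A copy of Release finished in step 2 has input covariance $E'\preceq O_t$. By (2) and (4),
$$d_{4\xi\lambda}(E')+\operatorname{rank}F_t\le\frac{\Gamma}{4\xi}\cdot3s+11s\le cm.$$
Apply Lemma 3 with $\mu=4\xi\lambda$. The count has error at most $\xi$. The matrix error lies between $\pm12\xi K_t$, and so between $\pm18\xi\overline K_{t+1}$. The same bounds hold for copies finished earlier, because $\overline K_t$ increases with $t$.

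At most $h$ copies are added, and $18h\xi\le\Gamma/2$. Hence $|\hat n_t-n_t|\le h\xi$, and $K'=\lambda I+\widehat O_t/\Gamma$ satisfies
$$\tfrac12\overline K_{t+1}\preceq K'\preceq\tfrac32\overline K_{t+1}.$$
Since $\widehat O_t\succeq0$, step 3 gives $\frac12K'\preceq K_{t+1}\preceq K'$. This proves the first claim at $t+1$.

The rank of $F_{t+1}$ is the number of eigenvalues of $K'$ above $2\lambda$. The matrix $\overline K_{t+1}$ has at least that many eigenvalues above $4\lambda/3$. By (4), the rank is at most $3s/\log(4/3)\le11s$. This completes the induction.

If $\hat n_t\ge s\Gamma$, then $n_t\ge s\Gamma/2$. Now (4) and (2) give
$$\frac s{16}\le k\log(1+We^L)+\frac{\tau(O_t)}{\Gamma\lambda}\le\frac s{32}+\frac{\tau(O_t)}{\Gamma\lambda}.$$
Finally, a phase with $\lambda\ge1$ drops no row, so it lasts until the end of the block. ∎

**Lemma 5 (Accuracy guarantee).** A good run does not abort, and it satisfies part 1 of Theorem 1.

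*Proof.* Lemma 4 bounds the number of dropped rows. Consider the closing of phase $j$.

*Error of one phase.* Put $\mu=4\xi\lambda+2\tau(E)/(cm)$. By (2), $d_\mu(E)+\operatorname{rank}F\le k+cm/2+11s\le cm$. By Lemma 3, the matrix $\Delta=E-\widehat E$ lies between $\pm(9\xi F+3\mu I)$. Since $\mathrm{cost}_\Pi(F)=0$ and $\operatorname{rank}\Pi\le12s$, Lemma 1 gives
$$|\mathrm{cost}_P(\Delta)-\mathrm{cost}_\Pi(\Delta)|\le\rho,\qquad\text{where }\rho=9\xi\,\mathrm{cost}_P(F)+39s\mu.$$
The choice of $\Pi$ ensures $\mathrm{cost}_\Pi(\widehat E)\le\mathrm{cost}_P(\widehat E)$. Therefore $\mathrm{cost}_\Pi(E)\le\mathrm{cost}_P(E)+\rho$.

Apply Lemma 2(3) to each kept row. Together with the likely event $\sigma|g|\le\xi$, this gives
$$-\xi\lambda\le w-\mathrm{cost}_\Pi(E)\le(156s/m)\,\mathrm{cost}_\Pi(E)+\xi\lambda.\tag{5}$$
By the definition of $\kappa$,
$$\mathrm{cost}_P(X)+\kappa-\mathrm{cost}_P(E)=\big[\mathrm{cost}_\Pi(\Delta)-\mathrm{cost}_P(\Delta)\big]+\big[w-\mathrm{cost}_\Pi(E)\big]+\mathrm{Tr}\big(P(\widehat E-X)\big).$$
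The last term lies in $[0,k\xi\lambda]$. So the absolute value of the left side is at most $2\rho+(156s/m)\,\mathrm{cost}_P(E)+(k+1)\xi\lambda$. As $\tau(E)\le\mathrm{cost}_P(E)$ and $C_1$ is large, this is at most
$$\tfrac\eta4\,\mathrm{cost}_P(E)+u_j(P),\qquad\text{where }u_j(P)=320\xi\big(\mathrm{cost}_P(F)+s\lambda\big).$$
We have $f_j(P)=(1-\eta/4)\big(\mathrm{cost}_P(X)+\kappa+u_j(P)\big)$, and so
$$(1-\eta/2)\,\mathrm{cost}_P(E)\le f_j(P)\le\mathrm{cost}_P(E)+2u_j(P).\tag{6}$$

*Charging the error to dropped rows.* Let $O^{(j)}$ be the last value of $O_t$ in phase $j$. Let $V$ project onto the span of the ranges of $F$ and $P$. Then $V-P$ is a projection of rank at most $11s$, and (3) gives
$$\mathrm{cost}_P(F)=\mathrm{Tr}((V-P)F)\le\tfrac32\big(11s\lambda+\mathrm{cost}_P(O^{(j)})/\Gamma\big).$$
Thus $2u_j(P)\le960\xi\,\mathrm{cost}_P(O^{(j)})/\Gamma+11200\xi s\lambda$.

For $j\ge1$, Lemma 4 applied to the previous phase gives $s\lambda\le64\,\mathrm{cost}_P(O^{(j-1)})/\Gamma$. For $j=0$, we have $11200\xi se^{-L}\le\zeta/W$ because $C_0$ is large. Since $960+64\cdot11200<10^6$,
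$$\sum_j2u_j(P)\le\sum_j\mathrm{cost}_P(O^{(j)})+\zeta/W\le\mathrm{cost}_P(\Sigma_{J\setminus S})+\zeta/W.$$
The last step holds because each nonzero $b_t$ is a shortened dropped row. Summing (6) over the phases proves the accuracy bound.

*No abort.* Lemmas 3 and 4 exclude the first three abort conditions, and $f\le W+1\le e^L$. It remains to bound the constant term.

Let a superscript $\perp$ denote compression to the kernel of $\Pi$. Lemma 3 gives $\widehat E^\perp\preceq E^\perp+\xi\lambda I$. By Weyl's inequality and interlacing,
$$\lambda_i(\widehat E^\perp)-\lambda_i(E^\perp)\le\min\{\lambda_i(\widehat E),\xi\lambda\}.$$
Summing over $i$ gives $\mathrm{cost}_\Pi(\widehat E)-\mathrm{cost}_\Pi(E)\le\mathrm{Tr}(\widehat E-X)$. By (5), $\kappa\ge-\xi\lambda$. So every $f_j$ has constant term at least $\lambda\ge e^{-L}$. ∎

**Lemma 6 (Privacy guarantee).** Part 2 of Theorem 1 holds.

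*Proof.* Consider a modified algorithm that also aborts as soon as $K_{t'}\not\preceq6K_t$ for some $t'\le t$ in the current phase. This test depends only on earlier releases. In the modified algorithm, every vector given to Release satisfies $b^\top K^{-1}b\le6$.

Fix two inputs that differ in one row. The ellipsoids, the phase boundaries and the projections $\Pi$ are functions of earlier releases. Given those releases, every other row is treated identically on the two inputs. The differing row enters at most $h+2$ releases: at most $h$ in step 2, and two in step 4.

All of these except $w$ are $(\epsilon_0,O(e^{-L}))$-close by Lemma 3. For $w$, note that $K_t$ acts as $\lambda I$ on the kernel of $\Pi$. A kept row $a$ therefore has $\|(I-\Pi)a\|^2\le\lambda a^\top K_t^{-1}a\le6\lambda$. By Lemma 2(3), it is likely that $\|Qa\|^2\le12\lambda$. So the Gaussian mechanism gives the same bound for $w/\lambda$.

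Cut the sequence of releases into stages, ending a stage at each release that involves the differing row. Adaptive composition over the stages shows that the modified algorithm is $((h+2)\epsilon_0,\,O(he^{-L}))$-private.

By (3), the extra test never fires in a good run. On every input, the two algorithms are thus within total variation distance $O(We^{-L})$. The claim follows. ∎

**Lemma 7 (Space complexity).** Part 3 of Theorem 1 holds.

*Proof.* There are $O(h)$ unfinished sketches at any time. Only the latest finished output of each level is needed. There are at most $2L$ phase summaries. Each of these objects, and $F_t$, takes $O(dm)$ words. Powers of $K_t$ are applied through the eigendecomposition of $F_t$. ∎

Lemmas 5, 6 and 7 prove Theorem 1.

## 4 Summaries over a sliding window

We cannot afford to store the summary of every dyadic interval. The next lemma compresses them. It involves no privacy.

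**Lemma 8 (Suffix sums).** Let $g_1,g_2,\ldots$ be summaries of rank at most $r$, with constant terms at least $e^{-L}$ and values at most $e^L$. Let $\gamma\in(0,1)$. There is a deterministic data structure of $O(dr+dkL^5/\gamma)$ words with the following property. After $n$ summaries, for every $i>n-W$, it returns a summary $\widehat G_i$ such that
$$\widehat G_i\le g_i+\cdots+g_n\le(1+\gamma)\widehat G_i.$$
The matrices of the $\widehat G_i$ decrease with $i$ in the semidefinite order.

*Proof.* Put $\alpha=\gamma/(30h)$. Consider an interval of at most $W$ indices, and let $G_i$ be the sum of its summaries from index $i$ onward.

A *table* for the interval is a list of summaries $\phi_i=(R_i,\kappa_i)$ with $R_i\succeq R_{i+1}$ and $\kappa_i\ge0$. We store factorizations of the nonzero differences $R_i-R_{i+1}$, and the changes in $\kappa_i$. The table has *loss* $\ell$ if $\phi_i\le G_i\le e^\ell\phi_i$ for all $i$.

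Tables for adjacent intervals are concatenated by adding the first entry of the later table to every entry of the earlier one. This does not increase the loss. We now show how to shrink a table of loss $\ell\le15h\alpha$ while adding at most $15\alpha$ to its loss.

*The reduction.* Scan $i$ from right to left, holding a pair $(R',\kappa')$ that starts at $(0,0)$. Let $o_i=\min_P\phi_i(P)$, attained at $\Pi_i$. Let $\mu$ be the power of two in $[o_i/k,2o_i/k)$. At index $i$, do the following.

1. With $M=R'+\mu I$, diagonalize $M^{-1/2}(R_i-R')M^{-1/2}$. For each eigenpair $(\nu,z)$ with $\nu>\alpha$, add $\nu M^{1/2}zz^\top M^{1/2}$ to $R'$. Afterwards $\Delta=R_i-R'$ satisfies $0\preceq\Delta\preceq\alpha(R_i+\mu I)$.
2. Put $\kappa^\circ=\kappa_i+\mathrm{cost}_{\Pi_i}(\Delta)$. If $R'$ changed, or if $\kappa^\circ>\kappa'+\alpha o_i$, set $\kappa'=\kappa^\circ$ and call $i$ a *checkpoint*.
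3. Define $\phi_i'=(R',\kappa')/(1+6\alpha)$.

Nothing happens at an index where the input table does not change, so such indices are skipped.

*Loss.* Lemma 1 gives
$$|\phi_i(P)-\mathrm{cost}_P(R')-\kappa^\circ|\le\alpha\big(\mathrm{cost}_P(R_i)+\tau(R_i)+2k\mu\big)\le6\alpha\phi_i(P).\tag{7}$$
Since $\kappa'\ge\kappa^\circ-\alpha o_i$, we get $\phi_i'\ge\frac{1-7\alpha}{1+6\alpha}\phi_i\ge e^{-15\alpha}\phi_i$. In particular, the first index scanned is a checkpoint. If $i'\ge i$ is the most recent checkpoint, then (7) gives $\phi_i'=\phi_{i'}'\le\phi_{i'}\le G_{i'}\le G_i$.

*Size.* We have $e^{-L-1}\le o_i\le We^L$, so $\mu$ takes $O(L)$ values. Fix one of them. Each vector added with this value raises $\log\det(I+R'/\mu)$ by at least $\log(1+\alpha)$, and that quantity never decreases. Whenever this value is in use, $\tau(R')\le o_i\le k\mu$ and $\|R'\|\le We^L$. So the quantity is then $O(kL)$ by (2). In total, $O(kL^2/\alpha)$ vectors are stored.

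To count checkpoints, let $o'=\tau(R')+\kappa'$. By (7), at a checkpoint $o'$ lies between $(1\pm6\alpha)o_i$. Also $\min_PG_i(P)$ only grows during the scan. Hence $\log o'$ falls by at most $O(h\alpha)$ from one checkpoint to the next. If $R'$ does not change, it instead rises by at least $\alpha/2$. Its range has length $O(L)$. So there are $O(hkL^2/\alpha)$ checkpoints.

*The data structure.* Make each new summary into a table and reduce it. As in a binary counter, concatenate and reduce tables of equal length, up to length $2^{h-1}$. Discard tables that miss the last $W$ indices. This keeps $O(h)$ tables. Each has passed through at most $h$ levels of reduction, so its loss is at most $15h\alpha=\gamma/2$. Their concatenation answers the queries. ∎

> **Algorithm 3: Sliding-Summary.**
>
> Put $\gamma=\eta/(8h)$. Run Block-Summary independently on every dyadic interval $J$ of the stream, obtaining $f_J$. For each level, feed these summaries to a separate copy of the data structure of Lemma 8. At each time, do the following.
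>
> 1. For each level $j$, obtain the estimate $\widehat G^{(j)}$ of the sum $G^{(j)}$ of the $f_J$ over level-$j$ intervals inside the window. Empty sums are zero.
> 2. Let $\mathcal J$ consist of the maximal dyadic intervals inside the window. For $J\in\mathcal J$, let $\widehat f_J$ be the estimate of the suffix of its level that starts at $J$, minus the estimate of the suffix that starts just after $J$.
> 3. Publish $f=(1-\eta/2)\sum_{J\in\mathcal J}\widehat f_J+2\gamma\sum_j\widehat G^{(j)}$.

**Theorem 2 (Private summary under the sliding window model).** Sliding-Summary has the following properties.

1. It is $(\epsilon,\delta)$-differentially private.
2. At each time, with probability at least $1-\beta$, there is a set $S$ containing all but $D=O(k\sqrt d\,L^7/\epsilon)$ rows of the window such that, for all rank-$k$ projections $P$,
$$(1-\eta)\,\mathrm{cost}_P(\Sigma_S)\le f(P)\le\mathrm{cost}_P(\Sigma_W)+\zeta.$$
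3. It uses $O(dkL^7/\eta)$ words, and $d\cdot\mathrm{poly}(k,1/\eta,L)$ time per row.

*Proof.* A row lies in $h$ dyadic intervals, and all outputs are functions of the summaries $f_J$. By Theorem 1 and composition, the algorithm is $(\epsilon,O(hWe^{-L}))$-private. This proves part 1.

At most $2W$ dyadic intervals lie inside the window. All their runs are good with probability $1-O(W^2e^{-L})\ge1-\beta$. Assume that they are.

The family $\mathcal J$ partitions the window and has at most two members on each level. Let $S$ be the union of their kept rows. It omits at most $8hLs\Gamma=O(k\sqrt dL^7/\epsilon)$ rows. Put $f^*=\sum_{J\in\mathcal J}f_J$. Theorem 1 gives
$$(1-\eta/2)\,\mathrm{cost}_P(\Sigma_S)\le f^*(P)\le\mathrm{cost}_P(\Sigma_W)+\zeta,\qquad G^{(j)}(P)\le\mathrm{cost}_P(\Sigma_W)+\zeta.$$

For $J$ of level $j$, each of the two estimates defining $\widehat f_J$ is too small by an amount between $0$ and $\frac\gamma{1+\gamma}G^{(j)}\le\gamma\widehat G^{(j)}$. Thus $|\widehat f_J-f_J|\le\gamma\widehat G^{(j)}$, and
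$$(1-\eta/2)f^*\le f\le(1-\eta/2)f^*+4\gamma\sum_jG^{(j)}.$$
Part 2 follows, because $4\gamma h=\eta/2$ and $(1-\eta/2)^2\ge1-\eta$.

There are $h$ running copies of Block-Summary and $h$ suffix structures. Lemmas 7 and 8 then give the space bound. An update makes $\mathrm{poly}(k,1/\eta,L)$ standard operations on matrices with at most $d$ rows and $\widetilde O(k/\eta)$ columns. ∎

The set $S$ is used only in the analysis and is never published.

## 5 Applications

Each result below is post-processing of Theorem 2. It therefore holds under continual release, with the same privacy, space and failure probability.

### 5.1 Private constrained principal component analysis

**Corollary 1.** Let $\mathcal P$ be any closed nonempty family of rank-$k$ projections, possibly chosen after seeing $f$. Suppose that $\widehat P\in\mathcal P$ satisfies $f(\widehat P)\le\theta\min_{P\in\mathcal P}f(P)$ for some $\theta\ge1$. Then
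$$\|A_S(I-\widehat P)\|_F^2\le\frac\theta{1-\eta}\Big(\min_{P\in\mathcal P}\|A_W(I-P)\|_F^2+\zeta\Big).$$

*Proof.* Apply the lower bound of Theorem 2 to $\widehat P$, and the upper bound to the best member of $\mathcal P$. ∎

This covers sparse and non-negative PCA. The only remaining computation is the non-private optimization over $\mathcal P$.

### 5.2 Private principal component analysis

Without constraints, $f$ is minimized by the top $k$ eigenvectors of its matrix. Each dropped row costs at most one, so Corollary 1 gives the following.

**Corollary 2.** In space $\widetilde O(dk/\eta)$, one can privately publish at every time a rank-$k$ projection $\widehat P$ with
$$\|A_W(I-\widehat P)\|_F^2\le\frac1{1-\eta}\min_P\|A_W(I-P)\|_F^2+\widetilde O(k\sqrt d/\epsilon).$$

In the unsquared norm, the additive term is $\widetilde O(k^{1/2}d^{1/4}\epsilon^{-1/2})$, compared with $\widetilde O(\sqrt{kd}/\epsilon)$ in [UU20]. The space is $o(dk\eta^{-2}\log W)$ whenever $\eta=o(L^{-7})$. This holds, for example, when $\eta=d^{-1/10}$ and the other parameters are polynomial in $d$. So Conjecture 2 of [UU20] is false for rows of norm at most one.

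### 5.3 Spectral approximation and linear regression

**Corollary 3.** In space $\widetilde O(d^2/\eta)$, one can privately publish at every time a matrix $C$ with
$$(1-\eta)A_S^\top A_S\preceq C\preceq A_W^\top A_W+\zeta I,$$
where $S$ omits $\widetilde O(d^{3/2}/\epsilon)$ rows of the window.

*Proof.* Take $k=d-1$, write $f=(X,\kappa)$, and put $C=X+\kappa I$. For every unit vector $x$, we have $f(I-xx^\top)=x^\top Cx$. ∎

The matrix $C$ answers all directional variance queries. Together with Theorem 4, Corollary 3 confirms Conjecture 1 of [UU20] up to logarithmic factors.

For regression, append each response to its row, with the extended rows scaled to norm at most one. Let $\hat x$ minimize $(x,-1)^\top C(x,-1)$. Writing $y$ for the vector of responses, Corollary 3 gives
$$\|A_S\hat x-y_S\|^2\le\frac1{1-\eta}\min_x\Big\{\|A_Wx-y_W\|^2+\zeta(1+\|x\|^2)\Big\}.$$

## 6 The big picture and open questions

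The two resources in this problem separate. Privacy forces $\widetilde\Theta(k\sqrt d/\epsilon)$ dropped rows, whatever the space. The window forces space $\widetilde\Theta(dk/\eta)$, with or without privacy. One algorithm meets both bounds. Three questions remain.

First, our constants and logarithmic factors are large. In particular, the exact power of $\log W$ in Conjecture 1 of [UU20] is not settled here. Our upper bound also counts real words, while the lower bound counts bits.

Second, the number of dropped rows is polynomial in $\log(1/\zeta)$. We do not know how slowly it can grow with $1/\zeta$ while keeping the factor $k\sqrt d$.

Third, Theorem 3 concerns the family of all rank-$k$ projections. A small family, such as that of sparse projections, may need fewer dropped rows. It would be interesting to find the right number for each family.

## Appendix A. Related Work

**Private PCA.** Dwork et al. [DTTZ14] determined the worst-case additive error, and [HR12, Upa18] combine noise with random sketches. Singhal and Steinke [SS21] obtain stronger guarantees when the spectrum has a large multiplicative gap. Gogate et al. [GTZ26] continually release the optimal rank-$k$ cost of a growing prefix, which is a single number.

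**Relative error and dropped rows.** The closest earlier guarantee is that of Mahpud and Sheffet [MS25]. They bound a private covariance matrix, up to factors $1\pm\eta$, between that of the non-outlying rows and that of all rows. They assume that the input is subsamplable, make several passes, and store $d\times d$ matrices. Brown et al. [BHS23] obtain relative spectral error from about $d^{3/2}/\epsilon$ subgaussian samples. Mahpud et al. [MOS26] privately approximate John ellipsoids of static inputs that satisfy a goodness condition. Measuring error by removed records is established for monotone scalar functions [FDY22] and for linear systems, where Kaplan et al. [KMM+24] give up $\widetilde O(d^2/\epsilon)$ equations.

**Non-private sketches.** Projection-cost preserving sketches are studied in [CEM+15]. Frequent Directions [GLPW16] achieves space $O(dk/\eta)$ when rows never expire. For windows, [BDM+20] store $\widetilde O(k/\eta^2)$ rows. Yin et al. [YWL+24] achieve space linear in $1/\eta$ for covariance error $\eta\|A_W\|_F^2$.

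## Appendix B. Auxiliary lemmas

*Proof of Lemma 1.* Let $V$ project onto the span of the ranges of $P$ and $\Pi$. The difference of costs equals $\mathrm{Tr}((V-P)\Delta)-\mathrm{Tr}((V-\Pi)\Delta)$. The matrix $V-P\preceq I-P$ is a projection of rank at most $\operatorname{rank}\Pi$. So the first term has absolute value at most $\mathrm{cost}_P(X)+\mu\operatorname{rank}\Pi$. The second term is bounded symmetrically. ∎

We use three standard Gaussian bounds, each of which is likely.

- The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+\sqrt{2L}$ of $\sqrt p$.
- A $\chi^2_q$ variable is at most $2q+3L$.
- If $0\preceq M\preceq I$, the empirical covariance of $m$ samples from $\mathcal N(0,M)$ is within $O(\sqrt v+v)$ of $M$ in spectral norm, where $v=(\mathrm{Tr}\,M+L)/m$ [KL17].

*Proof of Lemma 2.* All three parts are immediate when $\Omega=I$, so let $\Omega$ be Gaussian. Part 1 is the first bound with $q=1$.

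For part 2, apply the third bound to $M=H(H+\mu I)^{-1}$. For small $c$ it gives $M^{1/2}\Omega\Omega^\top M^{1/2}\succeq M-\frac12I$. Conjugating by $(H+\mu I)^{1/2}$ yields
$$\mu I+H^{1/2}\Omega\Omega^\top H^{1/2}\succeq\tfrac12(H+\mu I).$$
The minimum in part 2 equals $\mu z^\top H^{1/2}(\mu I+H^{1/2}\Omega\Omega^\top H^{1/2})^{-1}H^{1/2}z$, which is therefore at most $2\mu\|z\|^2$.

Part 3 is the usual analysis of sketched regression [Sar06]. It is likely that all singular values of $\Omega^\top U$ are at least $\frac12$. Then, with $x^\perp=(I-\Pi)x$,
$$Qx=x^\perp-U(\Omega^\top U)^\dagger\Omega^\top x^\perp,$$
and the two terms are orthogonal. The Gaussian vector $\Omega^\top x^\perp$ is independent of $\Omega^\top U$. So the second term has squared norm at most $4\|x^\perp\|^2/m$ times a $\chi_q^2$ variable. ∎

## Appendix C. Lower Bounds

Put $k_0=\min\{k,\lfloor d/2\rfloor\}$. A summary for rank $k$ yields one for rank $k_0$. Indeed, let $P_0$ have rank $k_0$, and let $P\succeq P_0$ be a uniformly random projection of rank $k$. Then
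$$I-P_0=\frac{d-k_0}{d-k}\,\mathbb E[I-P].\tag{8}$$
Averaging in this way preserves multiplicative errors. It multiplies additive errors by at most $3k_0$.

### C.1 The number of dropped rows

The next proof is a fingerprinting argument [BUV14], of the kind that [DTTZ14] used for additive error.

**Theorem 3.** Let $d$ be sufficiently large, $\delta\le\epsilon/\sqrt d$, and $W\ge k\sqrt d/\epsilon$. Suppose that an $(\epsilon,\delta)$-private algorithm, on every input of $W$ rows, satisfies (1) with probability $0.99$, where $\eta\le\frac12$, $\zeta\le1$, and at most $D$ rows are dropped. Then $D=\Omega(k\sqrt d/\epsilon)$.

*Proof.* By (8), we may assume that $k\le d/2$, with additive error $3k$. Minimizing the summary then privately produces a projection $P$ with
$$\mathrm{cost}_P(\Sigma_W)\le2\tau(\Sigma_W)+6k+D.\tag{9}$$

*The input.* Put $q=d-k$, $\gamma=1/200$ and $n_0=\lfloor\sqrt q/20000\rfloor$. For $i\le k$ and $t\le n_0$, draw independent vectors $x_i\sim\mathcal N(0,I_q/q)$ and $g_{it}\sim\mathcal N(0,\gamma^2I_q/q)$, placed in the last $q$ coordinates.

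The input contains $\lfloor1/\epsilon\rfloor$ copies of each row $a_{it}=\frac12(e_i+x_i+g_{it})$. This makes $n=kn_0\lfloor1/\epsilon\rfloor$ rows. We pad with zero rows, and replace any row of norm above one by zero.

For large $d$, with probability at least $0.999$, all $i$ and $t$ satisfy
$$0.99\le\|x_i\|^2\le1.01,\qquad\|g_{it}\|\le2\gamma,\qquad\Big\|\sum_ix_ix_i^\top\Big\|\le5.$$
In that case no row is replaced. Projecting onto the span of the vectors $e_i+x_i$ shows that $\tau(\Sigma_W)\le\gamma^2n$.

Suppose that $D\le6\gamma^2n$. Also $6k\le\gamma^2n$ for large $d$. So, with probability at least $0.989$, the bounds above hold and (9) gives $\mathrm{cost}_P(\Sigma_W)\le9\gamma^2n$.

*Accuracy forces correlation.* Put $\rho_i=\|(I-P)(e_i+x_i)\|$ and $v_i=e_i^\top Px_i$, and let bars denote averages over $i$. On the event above, $\rho_i\le2\|(I-P)a_{it}\|+2\gamma$, so $\bar\rho\le8\gamma$.

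Taking inner products of $P(e_i+x_i)$ with $e_i$ and with $x_i$ gives
$$e_i^\top Pe_i\ge1-\rho_i-v_i,\qquad x_i^\top Px_i\ge0.99-1.01\rho_i-v_i.$$
Moreover $k=\mathrm{Tr}\,P\ge\sum_ie_i^\top Pe_i+\frac15\sum_ix_i^\top Px_i$. Hence $1.2\bar v\ge0.198-1.202\bar\rho$, which gives $\bar v\ge0.12$.

Always $|v_i|\le\|x_i\|$, so the complementary event contributes at least $-0.011-o(1)$ to $\mathbb E\bar v$. Thus $\mathbb E\bar v\ge0.09$.

*Privacy forbids it.* The centered Gaussian vector $\gamma^2x_i-\sum_tg_{it}$ is uncorrelated with every $x_{i'}+g_{i't'}$. It is therefore independent of $P$, and
$$\mathbb Ev_i=\gamma^{-2}\sum_t\mathbb E\,e_i^\top Pg_{it}.$$
Let $P'$ be the output when $g_{it}$ is resampled. By group privacy, $P$ and $P'$ are $(1,e\delta/\epsilon)$-close given all the Gaussian vectors. As $P'$ is independent of $g_{it}$,
$$\mathbb E\,e_i^\top Pg_{it}\le e\,\mathbb E|e_i^\top P'g_{it}|+(e\delta/\epsilon)\,\mathbb E\|g_{it}\|\le6\gamma/\sqrt q.$$
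Hence $\mathbb E\bar v\le6n_0/(\gamma\sqrt q)\le0.06$, a contradiction. We conclude that $D>6\gamma^2n=\Omega(k\sqrt d/\epsilon)$. ∎

The proof used only (9). For $k\le d/2$, the bound therefore also applies to algorithms that output a single projection.

### C.2 Space

The next proof combines the subspace packing used in [GLPW16] with the geometric batches of [DGIM02]. It does not use privacy.

**Theorem 4.** Let $\eta$ be below a small absolute constant, let $\nu\ge1$, and let $W\ge(C\nu k/\eta)^2$ for a large absolute constant $C$. Suppose that a sliding window algorithm publishes, at each time and with probability $0.99$, a summary $f$ such that
$$|f(P)-\mathrm{cost}_P(\Sigma_W)|\le\eta\,\mathrm{cost}_P(\Sigma_W)+\nu\qquad\text{for all }P.$$
Then it uses $\Omega(dk\eta^{-1}\log W)$ bits.

The hypothesis covers (1) with $\nu=D+1$. For $k=d-1$, it covers spectral approximation with additive error $\nu$.

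*Proof.* By [Sza82], there are an absolute constant $c_0>0$ and a family $\mathcal V$ of at least $2^{c_0dk_0}$ projections of rank $k_0$, such that $\mathrm{cost}_{V'}(V)\ge c_0k_0$ for distinct $V,V'\in\mathcal V$. Put
$$c_1=c_0/13,\qquad u=\lfloor c_1/\eta\rfloor,\qquad w_i=\lceil3\nu/c_1\rceil\,2^{\lfloor i/u\rfloor}.$$
Then $\sum_{i'\le i}w_{i'}\le2uw_i$.

Draw $V_1,\ldots,V_N$ independently and uniformly from $\mathcal V$. For $i=N,\ldots,1$, stream $w_i$ copies of an orthonormal basis of the range of $V_i$. By the assumption on $W$, all these batches fit in one window for some $N=\Omega(\eta^{-1}\log W)$.

From the resulting memory state, continue the stream with zero rows. For each $i$, there is a time at which the window contains exactly batches $i,\ldots,1$. By (8), the summary at that time gives all rank-$k_0$ costs to within
$$2\eta uw_ik_0+3k_0\nu\le3c_1w_ik_0.$$
Subtract the estimates for $i$ and $i-1$, and divide by $w_i$. This gives $\mathrm{cost}_{V'}(V_i)$ for all $V'\in\mathcal V$, to within $6c_1k_0<c_0k_0/2$, which identifies $V_i$.

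So each $V_i$ can be recovered from the memory state with probability at least $0.98$. By Fano's inequality and the independence of the $V_i$, the state has $\Omega(N\log|\mathcal V|)=\Omega(dk\eta^{-1}\log W)$ bits. ∎
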